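\documentclass[a4paper,12pt]{amsart}
\usepackage[hmarginratio={1:1},vmarginratio={1:1},heightrounded,textwidth=420pt]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\let\leq\leqslant
\let\geq\geqslant
\newcommand{\ceil}[1]{{\left\lceil #1 \right\rceil}}
\newcommand{\hull}[1]{{\langle #1 \rangle}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[On-line coloring of intervals with bandwidth]{A lower bound of 5.404 for the on-line coloring of intervals with bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the asymptotic competitive ratio for the on-line coloring of intervals with bandwidth is at least $5.404$.
The previous lower bound, due to Mikos, was $4.1626$.
Our bound also holds for randomized algorithms against an oblivious adversary.
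For the special case in which all bandwidths equal $1/B$, for a fixed positive integer $B$, we determine the deterministic asymptotic ratio: it is $2$ for even $B$ and $\frac{6B}{3B-1}$ for odd $B$.
\end{abstract}

\maketitle

\section{Introduction}

Consider a finite family of closed real intervals, each with a \emph{bandwidth} in $[0,1]$.
A coloring of the family is \emph{proper} if intervals that share a color and a point always have total bandwidth at most $1$.
The family is \emph{$k$-colorable} if it has a proper coloring with $k$ colors.
In the game of \emph{on-line coloring of intervals with bandwidth}, Presenter reveals such a family one interval per round.
Algorithm answers each interval at once with a color, which it can never change, and has to keep the coloring proper.
Presenter tries to force many colors with a family that can be colored off-line with few.

For a sequence $\mathcal{I}$ of intervals with bandwidth, write $\chi_A(\mathcal{I})$ for the number of colors that a strategy $A$ of Algorithm spends on $\mathcal{I}$, and $OPT(\mathcal{I})$ for the least $k$ such that $\mathcal{I}$ is $k$-colorable.
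The \emph{asymptotic competitive ratio} of $A$ is
\[
\mathcal{R}_A^\infty=\liminf_{k\to\infty}\ \sup\left\{\frac{\chi_A(\mathcal{I})}{k} : OPT(\mathcal{I})=k\right\},
\]
and that of the problem is the infimum of $\mathcal{R}_A^\infty$ over all $A$.
All our results remain true with $\limsup$ in place of $\liminf$.
Strategies are deterministic unless we say otherwise.
For a randomized $A$ we replace $\chi_A(\mathcal{I})$ by its expectation.
The sequence $\mathcal{I}$ is then fixed in advance, that is, the adversary is \emph{oblivious}.

\subsection{Previous work}

When all bandwidths are $1$, the game is the ordinary on-line interval coloring.
Kierstead and Trotter~\cite{KT} proved that its value on $\omega$-colorable families is exactly $3\omega-2$.
Leonardi and Vitaletti~\cite{LV} showed that randomization does not reduce the ratio $3$.

Bandwidths were introduced by Adamy and Erlebach~\cite{AE}, who obtained the ratio $195$.
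Pemmaraju, Raman and Varadarajan~\cite{PRV} lowered the estimate for that approach to $35$.
The best upper bound is $10$ and is due to Narayanaswamy~\cite{N} and to Azar, Fiat, Levy and Narayanaswamy~\cite{AFLN}.

Epstein and Levy separated the problem from the ordinary one with lower bounds of $3.2609$~\cite{EL1} and $\frac{24}{7}$~\cite{EL2}.
Mikos~\cite{M} raised the bound to $4.1626$, which is the best earlier result that we know of.
His strategy first produces a window covered by intervals of small bandwidth and of pairwise different colors, called marked intervals.
It then plays the Kierstead--Trotter strategy inside the window with bandwidth $1$, where no marked color is available.
One clique of very thin intervals marks $k$ colors, which gives the ratio $1+3$.
Further cliques with increasing bandwidths account for the remaining $0.1626$.

\subsection{Our result}

For every sufficiently large $k$ we give a strategy for Presenter that forces more than $5.404k$ colors on a $k$-colorable family.
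The resulting bound on the asymptotic competitive ratio extends to randomized algorithms (Theorem~\ref{thm:main}).
The strategy needs intervals of many different lengths, so it does not apply to the unit interval variant that is also studied in~\cite{M}.

The overall plan is taken from Mikos~\cite{M}: we mark colors in phases of increasing bandwidth, we use the fact that a marked color has room for at most $B-1$ intervals of bandwidth $1/B$, and we finish with bandwidth $1$.
What changes is the content of a phase.
In place of a clique we use a recursive construction, built on the pigeonhole argument and the short paths of intervals of Kierstead and Trotter~\cite{KT}.
The new feature is that consecutive intervals of a path overlap \emph{inside} the earlier parts of the construction, at places where chosen colors are already heavily loaded.
As a result, thin intervals mark almost $2k$ colors rather than $k$, and the ratio becomes $2+3$.
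The remaining $0.404$ comes from the later phases.
There we show that colors with room for an odd number of intervals are used less efficiently, and we select the intervals to be marked by a matching argument.

In Section~\ref{sec:restricted} we show that the method is tight for two restricted problems.
If all bandwidths equal $1/B$, the asymptotic competitive ratio is $2$ for even $B$ and $\frac{6B}{3B-1}$ for odd $B$.
If all bandwidths lie in $(0,\varepsilon]\cup(\frac12,1]$, the ratio tends to $5$ as $\varepsilon\to0$.

\section{Interval coloring}\label{sec:main}

Fix positive integers $k$ and $K$.
Presenter keeps the family $k$-colorable and wants to force more than $K$ colors.
We number the colors of Algorithm in the order of their first use, and Presenter stops the game as soon as color $K+1$ appears.
In the description of the strategy we therefore assume that \emph{all colors of Algorithm belong to $[K]=\{1,\ldots,K\}$}.
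We will see that this assumption leads to a contradiction unless $K$ is large.

The strategy is divided into \emph{phases}.
A phase is played inside an open interval $W$, and all its intervals have bandwidth $1/B$ for one positive integer $B$.
We first study a single phase.
Put
\[
D=B(B+1).
\]
The \emph{depth} of a family of intervals is the largest number of its members with a common point.

\begin{definition}
At a given moment of a phase, a \emph{cell} is a closed interval $Z\subseteq W$ of positive length such that every interval of the phase either contains $Z$ or is disjoint from $Z$.
The \emph{profile} of $Z$ is the vector $p\in\{0,\ldots,B\}^K$ in which $p_c$ is the number of intervals of the phase that contain $Z$ and have color $c$.
A profile \emph{occurs} in $U\subseteq W$ if it is the profile of some cell contained in $U$.
\end{definition}

We write $|p|=\sum_c p_c$, and $e_c$ denotes the unit vector of the color $c$.

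\begin{lemma}\label{lem:phase}
For every integer $\omega\geq0$, Presenter can play a phase whose intervals have depth at most $\omega+D+1$ so that the following holds at its end.
There are sets of profiles $S_0,\ldots,S_\omega$ and nonempty sets of colors $A_1,\ldots,A_\omega$ such that, for $1\leq t\leq\omega$:
\begin{enumerate}
\item[(P1)] $\{0\}=S_0\subseteq S_1\subseteq\cdots\subseteq S_\omega$, and every profile in $S_\omega$ occurs in $W$;
\item[(P2)] if $p\in S_{t-1}$, then $p+e_a\in S_t$ for every $a\in A_t$;
\item[(P3)] if $p\in S_{t-1}$, $|p|\leq D$ and $|A_t|\leq2$, then $p+2e_a\in S_t$ for some $a\in A_t$.
\end{enumerate}
The number of rounds is bounded by a function of $K$, $B$ and $\omega$.
\end{lemma}

\begin{proof}
Let $P=(B+1)^K$ be the number of possible profiles.
Define $n_\omega=1$ and $n_{t-1}=(7P+1)\,2^{K+P}\,n_t$.
The phase consists of $\omega$ \emph{steps}.
After step $t$ the depth will be at most $t+D+1$, and there will be $n_t$ pairwise disjoint closed intervals in $W$, called \emph{regions}, such that every profile in $S_t$ occurs in every region.
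For $t=0$ we take any $n_0$ disjoint regions of positive length.

In step $t$, Presenter divides the regions into $2^{K+P}n_t$ groups of $7P+1$ consecutive regions.
Within each group, every profile $p\in S_{t-1}$ with $|p|\leq D$ is given its own block of seven consecutive regions.
At least one region of the group belongs to no block.

Let $U_1,\ldots,U_7$, from left to right, be a block of a profile $p$.
Choose cells $Z_2\subseteq U_2$, $Z_4\subseteq U_4$ and $Z_6\subseteq U_6$ with profile $p$.
Write $\hull{X,Y}$ for the smallest interval containing $X\cup Y$.
Presenter introduces $\hull{U_1,Z_2}$ and $\hull{Z_6,U_7}$, and then joins them:
\begin{itemize}
\item by the interval $\hull{Z_2,Z_6}$, if they received different colors;
\item by the two intervals $\hull{Z_2,Z_4}$ and $\hull{Z_4,Z_6}$, if they received the same color.
\end{itemize}
This is done in every block of every group.

The new intervals of a block form a path, and two consecutive ones intersect exactly in one of the cells $Z_2,Z_4,Z_6$.
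Intervals of different blocks are disjoint.
Hence a point that lies in two new intervals now lies in at most $D+2\leq t+D+1$ intervals of the phase.
Every other point gains at most one interval, so the bound on the depth is maintained.

The \emph{outcome} of a group is the pair $(A,S)$, where $A$ is the set of colors of its new intervals, and $S$ is the set of all profiles that now occur in the convex hull of the group.
There are at most $2^{K+P}$ outcomes, so some $n_t$ groups have the same one.
We call it $(A_t,S_t)$ and take the convex hulls of these groups as the new regions.

Consider one of the chosen groups.
The set $A_t$ is nonempty because the profile $0$ has a block.
A region outside the blocks meets no new interval, so $S_{t-1}\subseteq S_t$.
Every new interval contains one of the regions $U_1,U_3,U_5,U_7$ of its block, and no other new interval meets that region.
All profiles of $S_{t-1}$ occurred there before the step, which gives (P2).

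Finally, let $|A_t|\leq2$, and consider the block of $p$.
Its path either has three intervals and ends of different colors, or four intervals and ends of the same color.
In neither case can two colors alternate along the path.
So two consecutive intervals have the same color $a\in A_t$, and their intersection is a cell with profile $p+2e_a$.
This gives (P3).
\end{proof}

Next we bound the number of steps that a given set of colors can serve.
For an integer $q\geq0$ put
\[
v(q)=\begin{cases} \frac q2 & \text{if $q$ is even},\\[2pt] \frac q2-\frac16 & \text{if $q$ is odd}.\end{cases}
\]

\begin{lemma}\label{lem:count}
Let $S_t$ and $A_t$ be as in Lemma~\ref{lem:phase}, and let $C\subseteq[K]$.
For each $c\in C$ let $q_c\in\{0,\ldots,B\}$ be such that $p_c\leq q_c$ for all $p\in S_\omega$.
Then the set $T=\{t : A_t\subseteq C\}$ satisfies
\[
|T|\leq\sum_{c\in C}v(q_c).
\]
\end{lemma}

\begin{proof}
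Define the weight of a color $c\in C$ in step $t$ by
\[
w_t(c)=\begin{cases}
2 & \text{if $A_t=\{c\}$},\\
1 & \text{if $t\in T$, $c\in A_t$ and $|A_t|\geq2$},\\
0 & \text{otherwise},
\end{cases}
\]
and let $w(c)=\sum_t w_t(c)$.
A profile with at most $B+1$ nonzero coordinates has $|p|\leq D$.
For such a profile, (P1)--(P3) give
\begin{equation}\label{eq:advance}
p\in S_{t-1}\quad\Longrightarrow\quad p+w_t(c)\,e_c\in S_t .
\end{equation}
Starting from $0$ and applying \eqref{eq:advance} with the same color in all steps, we get $w(c)e_c\in S_\omega$.
Hence the \emph{slack} $s(c)=q_c-w(c)$ is a nonnegative integer.

Call a color $c\in C$ \emph{tight} if $q_c$ is odd and $s(c)=0$.
Then $w(c)$ is odd, so $w_t(c)=1$ for some $t$.
Let $t(c)$ be the first such step.
If $|A_{t(c)}|=2$, we call the other element of $A_{t(c)}$ the \emph{parent} of $c$.

\smallskip
\noindent\emph{Claim. A color $a\in C$ is the parent of at most $s(a)$ tight colors.}

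Let $a$ be the parent of $c_1,\ldots,c_r$.
The steps $t(c_i)$ are distinct and $a$ has weight $1$ in each of them, so $r\leq w(a)\leq B$.
Thus \eqref{eq:advance} and (P3) may be used for all profiles supported on $\{a,c_1,\ldots,c_r\}$.
Start with $p=0$ and, for $t=1,\ldots,\omega$, turn $p\in S_{t-1}$ into an element of $S_t$ as follows.
\begin{enumerate}
\item[(a)] If $A_t=\{c_i\}$ and $t<t(c_i)$ for some $i$, add $2e_{c_i}$.
\item[(b)] If $t=t(c_i)$ for some $i$, add $2e_a$ or $2e_{c_i}$, whichever (P3) provides.
\item[(c)] In every other step, add $w_t(a)e_a$.
\end{enumerate}
Before step $t(c_i)$ all weights of $c_i$ are $0$ or $2$.
So, just before this step, $p_{c_i}=\sum_{t<t(c_i)}w_t(c_i)$.
Suppose that rule (b) adds $2e_{c_i}$.
From the resulting profile we could apply \eqref{eq:advance} with the color $c_i$ in all later steps.
This would give a profile in $S_\omega$ whose coordinate $c_i$ equals $w(c_i)+1=q_{c_i}+1$, a contradiction.
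Therefore rule (b) always adds $2e_a$, which is one more than the weight of $a$ in that step.
In the steps of type (a) the weight of $a$ is $0$.
At the end we have $p_a=w(a)+r$, and $p_a\leq q_a$ proves the claim.

\smallskip
Let $s=\sum_{c\in C}s(c)$, and let $y$ be the sum of $|A_t|-2$ over all $t\in T$ with $|A_t|\geq3$.
The weights in a step $t\in T$ add up to $\max\{2,|A_t|\}$, so
\[
\sum_{c\in C}q_c=2|T|+y+s.
\]
We now count the colors $c\in C$ with odd $q_c$.
At most $s$ of them are not tight.
By the claim, at most $s$ of them are tight and have a parent.
Each of the others belongs to some $A_t$ with $t\in T$ and $|A_t|\geq3$.
For such a step $|A_t|\leq3(|A_t|-2)$, so there are at most $3y$ of these colors.
The number $z$ of colors with odd $q_c$ is therefore at most $3(y+s)$, and
\[
|T|=\frac12\sum_{c\in C}q_c-\frac{y+s}{2}\leq\frac12\sum_{c\in C}q_c-\frac z6=\sum_{c\in C}v(q_c).\qedhere
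\]
\end{proof}

We now connect the phases.
The next definition lists what Presenter needs to keep from one phase to the next.

\begin{definition}
The game is in an \emph{$(m,u)$-position} with \emph{window} $W$, a nonempty open interval, if the following conditions hold.
\begin{enumerate}
\item Exactly $m$ of the presented intervals, called \emph{marked}, contain $W$. All other presented intervals are disjoint from $W$.
\item The marked intervals have positive bandwidths, and Algorithm gave them $m$ different colors, called the \emph{marked colors}.
\item The presented family has a proper coloring with $k$ colors in which some $u$ of the $k$ colors appear on no marked interval.
\end{enumerate}
\end{definition}

The game starts in a $(0,k)$-position with window $(0,1)$.
In an $(m,u)$-position, a \emph{$B$-phase} is the phase of Lemma~\ref{lem:phase}, played in the window with bandwidth $1/B$ and with
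\[
\omega=\max\{0,\ uB-D-1\}.
\]
No interval is introduced if $\omega=0$, so in all cases the new intervals have depth at most $uB$.
Interval graphs are perfect, and hence the new intervals split into $uB$ classes, possibly empty, of pairwise disjoint intervals.
Giving $B$ classes to each of the $u$ free colors shows that the whole family stays $k$-colorable.

Every cell of the phase is contained in all marked intervals.
Thus every $p\in S_\omega$ satisfies $p_c\leq q_c$ for all colors $c$, where
\begin{equation}\label{eq:cap}
q_c=\begin{cases} B-1 & \text{if $c$ is marked},\\ B & \text{otherwise}.\end{cases}
\end{equation}

\begin{lemma}\label{lem:mark}
Let $B$ be even.
A $B$-phase played in an $(m,u)$-position leads to an $(m+x,\ u-\ceil{x/B})$-position for some integer $x\geq0$ with
\[
x\geq 2u-\Big(1-\frac{4}{3B}\Big)m-(2B+3).
\]
\end{lemma}

\begin{proof}
Form a bipartite graph on the steps $1,\ldots,\omega$ and the unmarked colors, in which $t$ is adjacent to $c$ when $c\in A_t$.
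Take a maximum matching, and let $x$ be its size.

Start from the profile $0$.
Apply (P2) in each matched step, with the color matched to it, and (P1) in all other steps.
We find a cell $Z$ that lies in exactly $x$ intervals of the phase, and these have $x$ different unmarked colors.
Mark these intervals and take the interior of $Z$ as the new window.
The newly marked intervals belong to $x$ of the $uB$ classes described above.
We can distribute the classes so that these $x$ classes go to $\ceil{x/B}$ of the free colors.
This gives the required position.

By K\H{o}nig's theorem the graph has a vertex cover consisting of $x_1$ steps and $x_2$ colors, with $x_1+x_2=x$.
Let $C$ consist of these $x_2$ colors and of the $m$ colors that were marked before the phase.
Every step $t$ outside the cover has $A_t\subseteq C$.
Since $v(B-1)=\frac B2-\frac23$ and $v(B)=\frac B2\geq1$, Lemma~\ref{lem:count} and \eqref{eq:cap} give
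\[
uB-D-1\leq\omega\leq x_1+x_2\,\frac B2+m\Big(\frac B2-\frac23\Big)\leq x\,\frac B2+m\Big(\frac B2-\frac23\Big).
\]
It remains to multiply by $2/B$ and to note that $2(D+1)/B\leq2B+3$.
\end{proof}

The game ends with a $1$-phase.
Up to the additive constant, the next lemma is the lower bound of Kierstead and Trotter, used as in~\cite{M}.

\begin{lemma}\label{lem:final}
If Algorithm completes a $1$-phase played in an $(m,u)$-position with colors from $[K]$, then $K\geq m+3u-9$.
\end{lemma}

\begin{proof}
Here $D=2$, $v(0)=0$ and $v(1)=\frac13$.
Lemma~\ref{lem:count} with $C=[K]$ and \eqref{eq:cap} give $u-3\leq\omega\leq\frac13(K-m)$.
\end{proof}

\begin{example}\label{ex:five}
Let $B\geq4$ be even, and let Presenter play a $B$-phase followed by a $1$-phase.
The first phase marks $x\geq2k-2B-3$ colors.
If Algorithm stays within $[K]$, then
\[
K\geq x+3\Big(k-\frac xB-1\Big)-9\geq\Big(5-\frac6B\Big)k-2B-15.
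\]
As $B$ is arbitrary, two phases already give a lower bound of $5$.
\end{example}

The full strategy has a parameter $n\geq2$.
Presenter plays a $2i$-phase for each $i=n,n-1,\ldots,2$, in this order, and then a $1$-phase.
We will show that an $(m,u)$-position reached just before the $2i$-phase is worth $a_im+b_iu$ colors, up to an additive constant.
The coefficients are given by $a_1=1$, $b_1=3$ and, for $i\geq2$,
\begin{equation}\label{eq:rec}
g_i=a_{i-1}-\frac{b_{i-1}}{2i},\qquad
a_i=a_{i-1}-\Big(1-\frac{2}{3i}\Big)g_i,\qquad
b_i=b_{i-1}+2g_i .
\end{equation}
The number $g_i$ is the net gain from marking one color in the $2i$-phase.
We also put $r_i=2a_i+b_i$.
Table~\ref{tab:values} lists the first values.

\begin{table}[ht]
\caption{The first terms of the recurrence \eqref{eq:rec}. The values of $r_i$ are rounded down.}
\label{tab:values}
\begin{tabular}{|c|c|c|c|c|}\hline
$i$ & $g_i$ & $a_i$ & $b_i$ & $r_i$\\ \hline
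$1$ & & $1$ & $3$ & $5.0000$\\ \hline
$2$ & $1/4$ & $5/6$ & $7/2$ & $5.1666$\\ \hline
$3$ & $1/4$ & $23/36$ & $4$ & $5.2777$\\ \hline
$4$ & $5/36$ & $113/216$ & $77/18$ & $5.3240$\\ \hline
$5$ & $103/1080$ & $892/2025$ & $2413/540$ & $5.3495$\\ \hline
$6$ & $2207/32400$ & $13849/36450$ & $74597/16200$ & $5.3646$\\ \hline
\end{tabular}
\end{table}

\begin{lemma}\label{lem:numbers}
All $g_i$ are positive, and $b_n>5.404$ for every sufficiently large $n$.
\end{lemma}

\begin{proof}
For $i\geq2$, substitution in \eqref{eq:rec} gives $a_i=\frac{b_i}{2i}-\frac{g_i}{3i}$, and
\begin{equation}\label{eq:g}
g_{i+1}+\frac{g_i}{3i}=\frac{b_i}{2i(i+1)},\qquad r_i=r_{i-1}+\frac{4g_i}{3i}.
\end{equation}
We check by induction that $0<g_i\leq\frac{b_i}{2(i-1)i}$.
This is true for $i=2$.
If it is true for $i$, then $g_{i+1}>0$ by \eqref{eq:g}, because $3i(i-1)>i+1$.
Consequently $b_{i+1}>b_i$, and $g_{i+1}\leq\frac{b_i}{2i(i+1)}\leq\frac{b_{i+1}}{2i(i+1)}$.

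It follows that $r_i$ is increasing.
Moreover, $a_i\leq\frac{b_i}{2i}$, so
\begin{equation}\label{eq:br}
b_i\geq\frac{i}{i+1}\,r_i .
\end{equation}
It is therefore enough to prove that $\lim r_i>5.404$.
This limit equals $r_6+\frac43G$, where $G=\sum_{i\geq7}g_i/i$, and we may assume that $G$ is finite.
For $i\geq6$, \eqref{eq:g} and \eqref{eq:br} give
\[
\frac{g_{i+1}}{i+1}+\frac{g_i}{3i(i+1)}\geq\frac{r_6}{2(i+1)^3}.
\]
We sum over $i\geq6$ and use $3(i+1)\geq24$ for $i\geq7$ to obtain
\[
G+\frac{G}{24}+\frac{g_6}{126}\geq\frac{r_6}{2}\sum_{i\geq7}\frac1{i^3}.
\]
The last sum is $\zeta(3)-\sum_{i\leq6}i^{-3}=1.202056\ldots-1.190291\ldots>0.01176$.
So the right-hand side exceeds $0.03154$, while $g_6/126<0.00055$.
Hence $G>\frac{24}{25}\cdot0.03099>0.0297$, and $\lim r_i>5.3646+0.0396>5.404$.
\end{proof}

\begin{theorem}\label{thm:main}
The following holds for every sufficiently large $k$.
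\begin{enumerate}
\item Presenter has a strategy that forces more than $5.404k$ colors on a $k$-colorable family of intervals with bandwidth.
\item For every randomized algorithm there is a fixed $k$-colorable sequence on which the expected number of colors is at least $5.404k$.
\end{enumerate}
Consequently, every deterministic or randomized algorithm for the on-line coloring of intervals with bandwidth has asymptotic competitive ratio at least $5.404$.
\end{theorem}

\begin{proof}
Fix $n$ with $b_n>5.404$, and let $K=\ceil{5.404k}$.
Presenter plays the full strategy with parameter $n$.
Suppose that Algorithm stays within $[K]$ until the end.
Let $(m_i,u_i)$ be the position before the $2i$-phase, and $(m_1,u_1)$ the position before the $1$-phase.
If the $2i$-phase marks $x$ colors, then Lemma~\ref{lem:mark} and the positivity of $g_i$ and $b_{i-1}$ give
\begin{align*}
a_{i-1}m_{i-1}+b_{i-1}u_{i-1}
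&\geq a_{i-1}(m_i+x)+b_{i-1}\Big(u_i-\frac{x}{2i}-1\Big)\\
&= a_{i-1}m_i+b_{i-1}u_i+g_ix-b_{i-1}\\
&\geq a_im_i+b_iu_i-(4i+3)g_i-b_{i-1}.
\end{align*}
Since $(m_n,u_n)=(0,k)$, Lemma~\ref{lem:final} yields
\[
K\geq a_1m_1+b_1u_1-9\geq b_nk-9-\sum_{i=2}^{n}\big((4i+3)g_i+b_{i-1}\big).
\]
The sum does not depend on $k$, so this is false for large $k$.
Thus Presenter forces color $K+1$, which proves~(1).

For (2) we use the standard device of guessing the answers of Algorithm in many disjoint copies of the game.
Fix all free choices in the strategy from (1).
It lasts a bounded number of rounds, and in each round Algorithm has at most $K+1$ answers, because colors are numbered by first use.
So the strategy admits a finite number $M$ of complete plays.
For $j=1,\ldots,N$, choose one of these plays independently and uniformly at random, and present its intervals shifted into $(j,j+1)$.
The resulting random sequence is always $k$-colorable.

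Fix a deterministic algorithm and the first $j-1$ choices.
The answers of the algorithm in $(j,j+1)$, with colors renumbered by their first use there, form a strategy for Algorithm.
One of the $M$ plays is the play of this strategy against Presenter.
If that play is chosen, the algorithm uses at least $K+1$ colors.
Hence the expected number of colors is at least $(K+1)\big(1-(1-1/M)^N\big)$, which is at least $K$ for a suitable $N$ that does not depend on the algorithm.
By averaging, the same bound holds for a randomized algorithm, and one of the finitely many possible sequences satisfies~(2).

Finally, appending $k$ copies of a distant interval of bandwidth $1$ makes $OPT$ exactly $k$ without decreasing the number of colors used.
\end{proof}

\section{Coloring with restricted bandwidths}\label{sec:restricted}

In this section we match Lemma~\ref{lem:count} and Example~\ref{ex:five} with strategies for Algorithm.
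These strategies are direct applications of known techniques.
The first one relies on the following form of the Kierstead--Trotter algorithm.

\begin{theorem}[Kierstead, Trotter~\cite{KT}]\label{thm:KT}
There is an on-line algorithm that assigns a level from $\{1,2,\ldots\}$ to each interval, uses no level above $\omega$ on a family of depth $\omega$, and ensures that the intersection graph of each level is a disjoint union of paths.
\end{theorem}

In particular, each level has depth at most $2$, and the greedy rule splits it on-line into three classes of pairwise disjoint intervals.

\begin{theorem}\label{thm:equal}
Let $B$ be a positive integer.
If all bandwidths are equal to $1/B$, then the asymptotic competitive ratio is $B/v(B)$, that is, $2$ for even $B$ and $\frac{6B}{3B-1}$ for odd $B$.
\end{theorem}

\begin{proof}
Let Presenter play one $B$-phase from the initial position.
If Algorithm stays within $[K]$, then Lemma~\ref{lem:count} gives $Kv(B)\geq kB-D-1$.
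Appending $kB$ copies of a distant interval makes $OPT$ exactly $k$, and the lower bound follows.

A $k$-colorable family has depth at most $kB$, so Theorem~\ref{thm:KT} produces at most $kB$ levels.
For even $B$, Algorithm gives one color to every $B/2$ consecutive levels.
For odd $B$, it gives three colors to every $3\cdot\frac{B-1}{2}+1=3v(B)$ consecutive levels.
Each of the three colors receives $\frac{B-1}{2}$ whole levels and one of the three classes of the remaining level.
In both cases every color has depth at most $B$, and at most $kB/v(B)+3$ colors are used.
\end{proof}

The last theorem shows that very thin intervals together with intervals of bandwidth above $\frac12$ give exactly the ratio $5$ in the limit.
Intermediate bandwidths are therefore necessary in Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:gap}
Let $0<\varepsilon<\frac12$.
If all bandwidths lie in $(0,\varepsilon]\cup(\frac12,1]$, then the asymptotic competitive ratio is at least $5$ and at most $3+\frac{2}{1-2\varepsilon}$.
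\end{theorem}

\begin{proof}
The lower bound follows from Example~\ref{ex:five} with even $B\geq1/\varepsilon$ tending to infinity.

For the upper bound, consider a $k$-colorable family.
Its intervals of bandwidth above $\frac12$ have depth at most $k$, so $3k$ colors suffice for them by Theorem~\ref{thm:KT}.
The other intervals get separate colors by the level rule of Azar et al.~\cite{AFLN}, whose analysis we include for completeness.
From now on we consider only these thin intervals.

Put $\ell=\frac12-\varepsilon$.
A new interval $I$ gets the least color $j\geq1$ such that, at every point of $I$, the total bandwidth of $I$ and of the earlier intervals with colors at most $j$ does not exceed $j\ell$.
Clearly $j\leq\ceil{k/\ell}$, and the total bandwidth of color $1$ is at most $\ell$ at every point.

If $I$ gets a color $j\geq2$, choose a \emph{witness} of $I$: a point of $I$ at which the earlier intervals with colors below $j$ have total bandwidth greater than $(j-1)\ell-\varepsilon$.
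The rule, applied to the last interval of color $j$ that contains this witness, shows that the total bandwidth of color $j$ at the witness is at most $\ell+\varepsilon=\frac12$.
Now let $z$ be any point, and consider the witnesses of all intervals of color $j$.
An interval of color $j$ that contains $z$ also contains the nearest witness in $(-\infty,z]$ or the nearest witness in $[z,\infty)$.
So the total bandwidth of color $j$ at $z$ is at most $1$.
The coloring is proper, and Algorithm uses at most $3k+\ceil{2k/(1-2\varepsilon)}$ colors in total.
\end{proof}

\end{document}
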